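# Second-Order Bounds for the High-SNR Sum Capacity of the Gaussian Multiple Access Channel with Memory and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum capacity $C$ of the two-user Gaussian multiple access channel with perfect feedback, equal powers $P$, and noise produced from rest by a stable, invertible filter with unit innovation variance. With $\sigma=2\sqrt P$, we bound the coefficient of $1/\sigma$ in $C-\log\sigma$ as $P\to\infty$. The inner bound is $\nu_2-\frac12$, where $\nu_2$ is the value of a linear extremal problem for bounded analytic functions. The outer bound exceeds it by $\gamma e^{-1/(400\gamma^2)}$, where $\gamma$ measures the value of knowing the latest noise sample. The bounds coincide when $\gamma=0$, for instance when all memory is at multiples of a lag $k\ge2$, and they agree to all orders as the noise approaches white. A remainder of this form is necessary: for first-order moving-average noise with coefficient $0<|\alpha|<1$, the excess over $\nu_2-\frac12$ is $e^{-\Theta(1/\alpha^2)}$. For every such noise and all sufficiently large $P$, Gaussian inputs, and hence linear feedback codes, do not achieve the sum capacity.

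## I. Introduction

We first recall what is known about feedback on the multiple access channel (MAC). Cover and Leung [2] gave an achievable region for memoryless MACs, and Kramer [4] expressed their capacity region through code-trees and directed information. Ozarow [3] solved the two-user white Gaussian MAC with a linear code. Sula, Gastpar and Kramer [5] found the equal-power sum capacity for any number of users, again in white noise.

Permuter, Weissman and Chen [1] extended the directed-information formula to MACs with a stationary ergodic Markov state. They evaluated it for modulo-additive noise, where feedback gives no gain, and asked for explicit capacities and optimal schemes for other MACs with memory and feedback. The natural next case is real additive Gaussian noise under a power constraint.

Gaussian inputs are optimal for this channel when any one of its three features is removed: the memory [3], the feedback [13], or the second user [6], [7] (see [8], [9] for recent work). With all three present, Pombra and Cover [11] and Ordentlich [12] bounded the feedback gain, extending the factor-of-two bound of Thomas [10]. We know of no earlier result that identifies how the high-SNR sum capacity depends on the shape of the noise spectrum.

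Here we study that dependence for two users with equal powers. It first appears at order $P^{-1/2}$. We determine its coefficient exactly for an infinite-dimensional family of spectra. In general we determine it up to a remainder that is exponentially small for weakly colored noise. Roughly, the senders can align their common signal with every past noise sample except the latest one. They can use the latest one in rare slots, and for moving-average noise this is enough to beat all Gaussian inputs.

Our codes apply the Cover–Leung theorem to code-trees, as in [4]. Each tree is a version of Ozarow's recursion passed through a zigzag function, which is related to modulo-based feedback codes [16] and to Nash's corrugations [17]. Quantizing a signal so that another party can identify the noise goes back to Witsenhausen [18]. Structured codes are also known to help on some discrete three-user MACs with feedback [19]. Our converse uses auxiliary receivers in the manner of [14], [15]. Its main new step bounds the correlation between the latest noise sample and anything on which the senders agree.

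Section II gives the model, and Section III the extremal problem and three lemmas. The bounds are proved in Section IV. Section V treats Gaussian inputs, and Section VI treats specific spectra.

## II. Channel Model

The channel is
$$Y_t=X_{1,t}+X_{2,t}+Z_t,\qquad Z_t=\sum_{j=0}^{t-1}h_jW_{t-j},$$
where $W_1,W_2,\dots$ are i.i.d. $\mathcal N(0,1)$. Throughout, the $h_j$ are real, $h_0=1$, $\sum_j j|h_j|<\infty$, and $H(z)=\sum_jh_jz^j$ has no zero in $|z|\le1$. This covers every stable, invertible ARMA filter. By Wiener's lemma, $G=1/H$ has summable coefficients. Filters start from rest at time 1, so $Z=HW$ and $W=GZ$.

The messages $M_1,M_2$ are independent and uniform. The input $X_{k,t}$ is a function of $(M_k,Y^{t-1})$, subject to $E\sum_{t\le n}X_{k,t}^2\le nP$. The sum capacity $C(P)$ is defined with average error probability, in nats. Put
$$\sigma=2\sqrt P,\qquad \underline c=\liminf_{P\to\infty}\sigma\,(C(P)-\log\sigma),\qquad \overline c=\limsup_{P\to\infty}\sigma\,(C(P)-\log\sigma).$$

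We write $S=X_1+X_2$ and $D=X_1-X_2$. Differential entropy is $\mathsf h$, with $\mathsf h_W=\frac12\log2\pi e$. Relative entropy is $\mathrm{KL}$, and $|\cdot|$ is the Euclidean norm. Constants $K$ may change from line to line and never depend on $\sigma$.

## III. Preliminaries

### A. Extremal values of the noise filter

Let $\mathcal F_k$ be the set of series $f(z)=\sum_{j\ge k}f_jz^j$ with real coefficients and $|f|\le1$ in the unit disc. Define
$$\langle H,f\rangle=\sum_jh_jf_j,\qquad \nu_k=\sup_{f\in\mathcal F_k}\langle H,f\rangle .$$
Let $\gamma\ge0$ be the least constant such that
$$\langle H,f\rangle\le\nu_2+\gamma|f_1|\qquad\text{for all }f\in\mathcal F_1. \tag{1}$$
Since $(f-f_1z)/(1+|f_1|)\in\mathcal F_2$, we have $\gamma\le|h_1|+\nu_2$. Also, $\gamma=0$ exactly when $\nu_1=\nu_2$.

### B. From short schemes to codes

An *$n$-slot scheme* has seeds $U,V_1,V_2$, independent of each other and of the noise. The input $X_{k,t}$ is a function of $(U,V_k,Y^{t-1})$. Set
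$$I_0=I(U,V_1,V_2;Y^n),\quad I_1=I(V_1;Y^n|V_2,U),\quad I_2=I(V_2;Y^n|V_1,U).$$
Note that $\mathsf h(Y^n|U,V_1,V_2)=n\mathsf h_W$. In the constructions, $\sigma\ge1$ is a free parameter that is matched to $P$ at the end.

**Lemma 1.** There is a constant $K_H$, depending only on $H$, with the following property. If $m\ge1$ and a scheme has $ES_t^2\le4\sigma^2$ and $ED_t^2\le2m\sigma$ for all $t$, then
$$C(P)\ge\tfrac1n\min\{I_0,I_1+I_2\}\quad\text{whenever}\quad 4nP>E|S|^2+E|D|^2+K_Hm\sigma .$$

*Proof.* We first make consecutive blocks of length $n$ memoryless. For $t$ in the block that follows time $t_0$, put $(\mathcal Lu)_t=\sum_{i\le t_0}h_{t-i}(Gu)_i$. When the scheme prescribes $X_k'$, encoder $k$ transmits
$$X_k=X_k'-\tfrac12\mathcal L(Y-2X_k).$$
Then $S=S'-\mathcal LZ$ and $D=D'+\mathcal LD$. Thus $Y=S'+(Z-\mathcal LZ)$, and $Z-\mathcal LZ$ is the noise of that block started from rest.

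On each block, $GD$ equals $G$ applied from rest to $D'$. Hence the $L^2$ norms of $(\mathcal LZ)_t$ and $(\mathcal LD)_t/\sqrt{m\sigma}$ are at most a constant depending on $H$ times $\sum_{j\ge t-t_0}|h_j|$. These tails are summable, so $E|S|^2+E|D|^2$ grows by at most $K_Hm\sigma$ per block.

The blocks now form a memoryless MAC with feedback and inputs $A_k=(U,V_k)$. The Cover–Leung theorem [2] states that, when $A_1-U-A_2$ is Markov, all rates with
$$R_1<I(A_1;Y^n|A_2,U),\quad R_2<I(A_2;Y^n|A_1,U),\quad R_1+R_2<I(A_1,A_2;Y^n)$$
are achievable per block. Its random-coding proof applies to general alphabets when these quantities are finite. Exchanging the senders' roles in half of the blocks equalizes their powers. An encoder about to exceed its budget falls silent, which has vanishing probability by the law of large numbers. ∎

**Lemma 2.** Fix $n$, $m\ge1$ and a matrix $0\prec\Sigma\preceq I$. Suppose that a family of $n$-slot schemes satisfies the following as $\sigma\to\infty$.

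- **(a)** $Y^n/\sigma=U^\circ+\mu+\xi$. Here $\mu\sim\mathcal N(0,I-\Sigma)$ is a function of a random variable $\Theta$, and, given $\Theta$, the vector $U^\circ$ is $\mathcal N(0,\Sigma)$ and independent of $\xi$.
- **(b)** $E|E[\xi|\Theta]|^2=o(1/\sigma)$. Moreover, $|\xi|\le K\sigma^{-1/3}$ on an event $\mathcal G$ determined by $\Theta$, and $E[|\xi|^2;\mathcal G^c]=o(1/\sigma)$.
- **(c)** $ED_t^2/\sigma\to m$ for each $t$, and $\sum_tES_tZ_t/(n\sigma)\to\kappa$.
- **(d)** $\liminf\,(I_1+I_2-n\log\sigma)>0$.

Then $\underline c\ge\kappa-m/2-K_Hm/n$.

*Proof.* Let $\xi'$ be a conditionally independent copy of $\xi$ given $\Theta$. The conditional chi-square divergence of $U^\circ+\xi$ from $U^\circ$ is $E[e^{\xi^T\Sigma^{-1}\xi'}|\Theta]-1$. On $\mathcal G$ this is at most $K|E[\xi|\Theta]|^2+K\sigma^{-4/3}$, and it bounds the relative entropy. Off $\mathcal G$, convexity bounds the relative entropy by $KE[|\xi|^2|\Theta]$. Averaging over $\Theta$ gives $\mathrm{KL}(Y^n/\sigma\,\|\,\mathcal N(0,I))=o(1/\sigma)$. Equivalently,
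$$I_0=n\log\sigma+\tfrac12\big(E|Y|^2/\sigma^2-n\big)-o(1/\sigma).$$

By (a) and (b), $E|Y|^2/\sigma^2=n+o(\sigma^{-1/2})$. So (d) gives $I_1+I_2\ge I_0$ for large $\sigma$. Define $4nP_\sigma=E|S|^2+E|D|^2+2K_Hm\sigma$. Expanding $E|S+Z|^2$ and using (c), we get $4P_\sigma=\sigma^2(1+o(\sigma^{-1/2}))$ and
$$\frac{I_0}n=\frac12\log4P_\sigma+\frac{\kappa-m/2-K_Hm/n+o(1)}\sigma .$$
Any large $P$ lies between two values $P_\sigma$ whose ratio is $1+o(\sigma^{-1/2})$. Mix the two schemes by a choice included in $U$. This loses $o(1/\sigma)$, and Lemma 1 applies to the mixture. ∎

Both of our schemes use the notation
$$b=\sqrt{m\sigma},\qquad\rho=1/b,\qquad x_1=\rho(2X_1-Y),\qquad x_2=\rho(Y-2X_2).$$
Encoder $k$ observes
$$x_{k,t}=\rho D_t+(-1)^k\rho Z_t . \tag{2}$$
The change of variables from $Y^n$ to $x_2^n$ is triangular, so
$$I_1=n\log b+\mathsf h(x_2^n|V_2,U)-n\mathsf h_W, \tag{3}$$
and likewise for $I_2$. The conditional density of $x_k^n$ is at most $b^n$, because that of $Y^n$ given all seeds is at most 1.

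**Lemma 3.** Fix $r$. Let $V_1,V_2$ be independent $\mathcal N(0,\frac12)$, and put $W_0=V_1+V_2$; this variable does not enter $Z$. Let $\omega$ contain $V_2$ and be independent of $(V_1,W_1,\dots,W_r)$. Suppose $x\in\mathbb R^r$ has conditional density at most $b^r$ given $\omega$. Suppose also that, on an event $\mathcal E$ with $\Pr(\mathcal E^c)\log\sigma\to0$,
$$x_t=\epsilon_tW_{t-1}+\rho Z_t+z_t,\qquad 1\le t\le r,$$
where $z$ is a function of $\omega$ and the signs $\epsilon_t$ are functions of $(x,\omega)$. Then $\mathsf h(x|\omega)\ge r\mathsf h_W-2$ for large $\sigma$. The same holds with $-\rho$ in place of $\rho$.

*Proof.* For fixed signs, the right side has a Gaussian conditional density $g_\epsilon$ with covariance $\mathrm{diag}(\frac12,1,\dots,1)+O(\rho)$. The subdensity of $x$ on $\mathcal E$ is at most $g_{\epsilon(x,\omega)}(x)$, and on $\mathcal E^c$ it is at most $b^r$. Conditioning on the indicator of $\mathcal E$ gives
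$$\mathsf h(x|\omega)\ge E[-\log g_\epsilon(x);\mathcal E]-r\Pr(\mathcal E^c)\log b-\log2 .$$
The first term tends to $r\mathsf h_W-\frac12\log2$, and the second tends to 0. ∎

## IV. The MAC with General Noise

### A. Inner bound

**Theorem 1** (*Inner bound*). For every $H$ as in Section II, $\underline c\ge\nu_2-\frac12$.

The scheme makes $S\approx\sigma(fW+U^\circ)$ white and aligned with the noise. At the same time, $D_t=\pm bW_{t-1}$ reveals the previous noise sample to both senders. The first requirement fixes the coarse slope of the encoding map, and the second fixes the magnitude of its local slope. A zigzag meets both.

*Proof.* Fix $f\in\mathcal F_2$ with $\sup|f|<1$, a number $m>1$, and $n$ with $n\log m>4$. Let $F=(f_{t-i})_{1\le t\le n,\,0\le i\le n}$, with $f_j=0$ for $j<2$. Then $\Sigma=I-FF^T\succ0$. Put $\delta=\sigma^{-1/3}$ and $\ell=\log\sigma$.

Let $\Lambda$ be the continuous $\delta$-periodic function with two linear pieces per period, slopes $\pm m-f_2$, and $\max\Lambda=-\min\Lambda$. The common seed contains:

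- the coordinates $U^\circ_2,\dots,U^\circ_n$ of an $\mathcal N(0,\Sigma)$ vector, whose first coordinate is independent of these and has variance 1;
- $\bar U\sim\mathcal N(0,1-m/\sigma)$;
- i.i.d. standard normal variables $W_i'$;
- i.i.d. dithers $\vartheta_t$, uniform on $[0,\delta)$.

*Step 1: a fresh start.* With $V_1,V_2$ as in Lemma 3, send
$$X_{1,1}=\tfrac\sigma2\bar U+bV_1,\qquad X_{2,1}=\tfrac\sigma2\bar U-bV_2 .$$
Then $D_1=bW_0$, while $U_1^\circ:=S_1/\sigma$ is standard normal and independent of $W_0$. Put $\epsilon_1=1$.

*Step 2: what the encoders can compute.* Suppose that $D_i=b\epsilon_iW_{i-1}$ for $i<t$, with signs known to both encoders. We claim that there are linear forms in $(W_0,\dots,W_{t-1})$,
$$c_{t,i}=W_i+O(\rho^2)\quad(i\le t-3),\qquad w_t=W_{t-2}+O(\rho^2),$$
such that both encoders can compute every $c_{t,i}$, and encoder $k$ can compute
$$w_{k,t}=w_t+(-1)^k\rho\,\epsilon_{t-1}W_{t-1}.$$
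Here $O(\rho^2)$ refers to the coefficients.

By (2), the $t-1$ forms known to encoder 1 have a one-dimensional common kernel. Let $u(\rho)$ span it, with last coordinate 1. This vector is analytic near $\rho=0$, and $u(\rho)=e_{t-1}+\rho\epsilon_{t-1}e_{t-2}+O(\rho^2)$. The kernel for encoder 2 is spanned by $u(-\rho)$. Separating even and odd parts gives
$$u(\pm\rho)=u_e\pm\rho u_o,\qquad u_e=e_{t-1}+O(\rho^2),\qquad u_o=\epsilon_{t-1}e_{t-2}+O(\rho^2).$$
The form $L+(-1)^k\rho aW_{t-1}$ is computable by encoder $k$, for both $k$, exactly when $L(u_e)=0$ and $L(u_o)=a$. Start from $L=W_i$ with $a=0$, or from $L=W_{t-2}$ with $a=\epsilon_{t-1}$. Changing the last two coefficients by $O(\rho^2)$ meets both conditions, which proves the claim.

*Step 3: the recursion.* For $t\ge2$, send
$$X_{k,t}=\frac\sigma2\Big(U^\circ_t+\sum_{i\le t-3}f_{t-i}c_{t,i}+f_2w_{k,t}+\Lambda(w_{k,t}+\vartheta_t)\Big). \tag{4}$$
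Then $|D_t|\le b|W_{t-1}|$. If the two arguments of $\Lambda$ lie in the same linear piece, then $D_t=b\epsilon_tW_{t-1}$ with $\epsilon_t=-\epsilon_{t-1}\operatorname{sgn}\Lambda'$. Each encoder computes $\epsilon_t$ from its own argument, and always uses its own signs in Step 2.

To keep the signs in agreement, let $\psi_t=w_{1,t}+\vartheta_t \bmod\delta$. Let $T$ be the first time at which $\psi_t$ is within $2\rho\ell$ of a corner of $\Lambda$, with $T=\infty$ if there is none. At time $T$, encoder 1 adds a flag $b\ell^2$ to (4). Encoder 2 declares a flag at the first $t\ge2$ with $x_{2,t}>\ell^2/2$. After the flag they send
$$X_{k,t}=\frac\sigma2\Big(U_t^\circ+\sum_{i\le T-3}f_{t-i}c_{T,i}+f_{t-T+2}w_{k,T}+\sum_{i\ge T-1}f_{t-i}W_i'\Big).$$

Let $\mathcal G=\{|W_i|\le\ell\text{ for }0\le i\le n\}$. On $\mathcal G$, for large $\sigma$, the encoders agree on $T$ and on all earlier signs. Off $\mathcal G$, all signals are bounded by a fixed power of $\sigma$ times one plus the norm of the Gaussian variables. Since $\Pr(\mathcal G^c)$ decays faster than every power of $\sigma$, this event is negligible in every moment below.

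*Step 4: the conditions of Lemma 2.* Put $\psi_t=\vartheta_t$ for $t>T$. Because of the dithers, the $\psi_t$ are i.i.d. uniform and independent of $(W,W',U^\circ)$. So $T$ is independent of these variables, and each slot raises a flag with probability at most $p=8\rho\ell/\delta=O(\sigma^{-1/6}\log\sigma)$.

Take $\Theta=(W,W',T)$ and $\mu=F\tilde W$, where $\tilde W_i=W_i$ for $i\le T-2$ and $\tilde W_i=W_i'$ otherwise. The observations (2) do not involve $U^\circ$, so (a) holds.

On $\mathcal G$, the remainder $\xi_t$ consists of terms $O(\rho^2\ell)$, the average of the two values of $\Lambda$ if $t\le T$, and $b\ell^2/\sigma$ if $t=T$. Hence $|\xi|\le K\delta$. For $t<T$, that average is
$$\Lambda(\psi_t)+\rho\,\Lambda'(\psi_t)\,\epsilon_{t-1}W_{t-1}.$$
Given $\Theta$ and the earlier phases, $\psi_t$ is uniform outside the margins around the corners. There $\Lambda$ has mean zero and $\Lambda'$ has mean $O(p)$. At $t=T$, the peak and the trough are equally likely, so $|E[\xi_T|\Theta]|\le K\rho\ell^2$. Therefore
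$$E\big[|E[\xi|\Theta]|^2;\mathcal G\big]\le K\rho^2(\ell^2p^2+\ell^4p)=o(1/\sigma),$$
which gives (b).

On $\mathcal E=\mathcal G\cap\{T=\infty\}$ we have $D_t=\pm bW_{t-1}$, and elsewhere on $\mathcal G$ we have $|D_t|\le Kb\ell^2$. Since $p\ell^4\to0$, condition (c) holds with $\kappa=\frac1n\sum_{t\le n}\sum_{j<t}h_jf_j$. Lemma 3 and (3) give $I_1+I_2\ge n\log(m\sigma)-4$, which is (d).

Finally, let $n\to\infty$, then $m\downarrow1$, and take the supremum over $f$. ∎

### B. Outer bound

**Theorem 2** (*Outer bound*). For every $H$ as in Section II,
$$\overline c\le\nu_2-\tfrac12+\gamma\,e^{-1/(400\gamma^2)},$$
where the last term is zero if $\gamma=0$.

*Proof.* Take a sequence $P\to\infty$ that attains $\overline c$. Theorem 1 shows that $\overline c>-\infty$. For each $P$, choose a long code with sum rate near $C$. Let a fair coin, known to everyone, decide whether the senders' roles are exchanged. All information quantities below are conditioned on this coin. By Fano's inequality we may assume that $n\ge\sigma$ and
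$$\tfrac1nI(M_1,M_2;Y^n)\ge C-\sigma^{-2},\qquad \tfrac1nI(M_k;Y^n|M_{3-k})\ge\tfrac C2-\sigma^{-2}. \tag{5}$$
Write $\overline E$ for expectation followed by averaging over $t$, with sequences extended by zero. We pass to subsequences as needed.

*Step 1: the limiting correlations.* Put $s=S/\sigma$. Since $\overline ES^2+\overline ED^2\le\sigma^2$, the maximum-entropy bound gives
$$\sigma(C-\log\sigma)\le\overline E\,s_tZ_t-\overline ED^2/(2\sigma)+o(1).$$
Hence $\overline ED^2/\sigma$ is bounded. Let $m$ be its limit, and let $f_j=\lim\overline E\,s_tW_{t-j}$. Causality gives $f_j=0$ for $j\le0$.

Also $\overline EY^2/\sigma^2\le1+o(1)$, so (5) implies $\frac1n\mathrm{KL}(Y^n/\sigma\,\|\,\mathcal N(0,I))\to0$. By superadditivity and convexity of relative entropy, the time-averaged law of $(s_t,s_{t-j})$ tends to $\mathcal N(0,I_2)$ for each $j\ge1$. Since $\overline Es^2\le1$, the squares are uniformly integrable. Thus $\overline E\,s_ts_{t-j}\to0$. Moreover, for every $\tau>0$ and a standard normal $N$,
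$$\lim\overline E(|s_t|-\tau)_+^2=E(|N|-\tau)_+^2\le e^{-\tau^2/2}. \tag{6}$$

In the limit, both $s$ and $W$ are white with unit variance. By Cauchy–Schwarz, their cross-covariance matrix $(f_{i-j})$ is a contraction. Therefore
$$f\in\mathcal F_1,\qquad\overline c\le\langle H,f\rangle-m/2 . \tag{7}$$

*Step 2: auxiliary receivers.* For $0<\theta<1$, split $W=N_1+N_2$ into independent white Gaussian sequences with variances $\theta$ and $1-\theta$. Put
$$Y_k=GX_k+N_k,\qquad Q_t^\theta=(Y_1^t,Y_2^t).$$
Since $Y=H(Y_1+Y_2)$, the variable $Q_t^\theta$ determines the feedback. Its likelihood is a function of $M_1$ times a function of $M_2$. So the messages are independent given $Q_t^\theta$.

Let $p_k$ be the conditional density of $Y_{k,t}$ given $Q^\theta_{t-1}$, and let $v_k=\overline E\operatorname{Var}(p_k)$. Let $q_k$ be the normal density with the mean of $p_k$ and variance $v_k$. Put $\Delta_k^\theta=\overline E\,\mathrm{KL}(p_k\|q_k)$. The chain rule and conditional independence give
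$$\tfrac1nI(M_1;Y^n|M_2)\le\tfrac1nI(M_1;Q_n^\theta|M_2)=\tfrac12\log(v_1/\theta)-\Delta_1^\theta .$$
With (5), and the same argument for sender 2,
$$v_1\ge(1-o(1))\,\theta\sigma e^{2\Delta_1^\theta},\qquad v_2\ge(1-o(1))(1-\theta)\sigma e^{2\Delta_2^\theta}.$$

On the other hand, $Y_{k,t}-X_{k,t}-(HN_k)_t$ is a function of $Q^\theta_{t-1}$. The conditional variances of $X_{1,t}$ and $X_{2,t}$ add up to that of $D_t$. Hence $v_1+v_2\le(m+o(1))\sigma$, and so
$$m\ge1+\limsup\big(2\theta\Delta_1^\theta+2(1-\theta)\Delta_2^\theta\big).$$
In particular,
$$m\ge1,\qquad\limsup\Delta_1^{1/4}\le2(m-1),\qquad\limsup\Delta_2^{1/2}\le m-1. \tag{8}$$

*Step 3: the density $p_1$ is nearly flat.* From now on, $Y_k,N_k,p_k,q_k$ refer to $\theta=\frac12$, and $\tilde p_1,\tilde q_1$ refer to $\theta=\frac14$. Couple the two splits by writing $W=N^a+N^b+N^c$ with variances $\frac14,\frac14,\frac12$. The first component of the split is $N^a$ for $\theta=\frac14$ and $N^a+N^b$ for $\theta=\frac12$.

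The sequence $N^c-\frac23(N^b+N^c)$ is independent of the messages and of $Q^{1/4}_n$. Together with $M_2$ and $Q^{1/4}_{t-1}$, it determines $Q^{1/2}_{t-1}$. Revealing this sequence and $M_2$ does not change the law of $M_1$ given $Q_{t-1}^{1/4}$. Thus, with $\varphi$ the $\mathcal N(0,\frac14)$ density,
$$p_1=E\big[\tilde p_1*\varphi\,\big|\,Q^{1/2}_{t-1}\big].$$
Now $\|(\tilde p_1*\varphi)'\|_1\le\|\tilde p_1-\tilde q_1\|_1\|\varphi'\|_1+\|\tilde q_1'\|_1$. Here $\|\varphi'\|_1^2=8/\pi$, and $\|\tilde q_1'\|_1\to0$ because its variance diverges. The inequalities of Jensen and Pinsker, with (8), yield
$$\limsup\overline E\|p_1'\|_1^2\le\tfrac{32}\pi(m-1),\qquad\limsup\overline E\|p_2-q_2\|_1^2\le2(m-1). \tag{9}$$

*Step 4: agreement limits correlation with the latest noise.* We prove that, for every $\tau>0$,
$$|f_1|\le5\tau(m-1)+e^{-\tau^2/4}. \tag{10}$$
Let $a_k$ be $2X_{k,t+1}/\sigma$ clipped to $[-\tau,\tau]$. Then $\overline E(a_1-a_2)^2\le4\overline ED^2/\sigma^2\to0$. By (6),
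$$|f_1|\le\limsup|\overline E\,a_1W_t|+e^{-\tau^2/4}.$$

Write $E[a_1|Q_t^{1/2}]=\bar a(Y_{1,t},Y_{2,t})$, suppressing the dependence on $Q^{1/2}_{t-1}$. The variables $a_1,a_2$ are independent given $Q^{1/2}_t$, so
$$\overline E(a_1-\bar a)^2\le\overline E(a_1-a_2)^2\to0 .$$
Shifting $(N_{1,t},N_{2,t})$ by $(u,-u)$ leaves $a_1$ unchanged. The likelihood ratio of this shift has second moment $e^{4u^2}$. Hence
$$\overline E\,|a_1-\bar a(Y_{1,t}+u,Y_{2,t}-u)|\le e^{2u^2}\big(\overline E(a_1-\bar a)^2\big)^{1/2}\to0 .$$

Fix $B$, let $\lambda$ be the triangular density on $[-B,B]$, and put
$$A(y_1,y_2)=\int\bar a(y_1+u,y_2-u)\lambda(u)\,du .$$
All these variables are bounded by $\tau$, so $\overline E(a_1-A(Y_{1,t},Y_{2,t}))^2\to0$. The derivative of $A$ along $(1,-1)$ is at most $\tau\|\lambda'\|_1=2\tau/B$ in absolute value. For densities $r_1(y_1),r_2(y_2)$ with integrable derivatives, integration by parts therefore gives
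$$\Big|\iint A\,(r_1'r_2-r_1r_2')\Big|\le2\tau/B . \tag{11}$$

Given $Q^{1/2}_{t-1}$, the pairs $(N_{k,t},Y_{k,t})$ are independent, and the conditional mean of $N_{k,t}$ given $Y_{k,t}$ is $-p_k'/(2p_k)$. Thus
$$E[AW_t|Q^{1/2}_{t-1}]=-\tfrac12\iint A\,(p_1'p_2+p_1p_2').$$
By (11), this is within $\tau/B$ of $-\iint Ap_1'p_2$. Replace $p_2$ by $q_2$ and apply (11) again, to $(p_1,q_2)$. The result is
$$\big|E[AW_t|Q^{1/2}_{t-1}]\big|\le\tau\|p_1'\|_1\|p_2-q_2\|_1+\tau\|q_2'\|_1+3\tau/B .$$
Average, and apply Cauchy–Schwarz with (9). Let $\sigma\to\infty$ and then $B\to\infty$. Since $8/\sqrt\pi<5$, this proves (10).

Combining (1), (7) and (10),
$$\overline c\le\nu_2-\tfrac12+\big(5\gamma\tau-\tfrac12\big)(m-1)+\gamma e^{-\tau^2/4}.$$
If $\gamma>0$, take $\tau=1/(10\gamma)$. If $\gamma=0$, use $m\ge1$. ∎

### C. Capacity

Theorems 1 and 2 give the following at once.

**Theorem 3** (*Sum capacity*). If $H$ is as in Section II and $\nu_1=\nu_2$, then
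$$C(P)=\frac12\log4P+\frac{2\nu_2-1}{4\sqrt P}+o(P^{-1/2}).$$

For white noise $\nu_2=0$, and this agrees with the expansion of Ozarow's formula.

## V. The MAC with Gaussian Inputs

A *Gaussian scheme* has $X_k^n=V_k+B_kY^n$, where $B_k$ is strictly lower triangular and $(V_1,V_2)$ is jointly Gaussian and independent of the noise. We allow the seeds to be correlated, and we allow a finite time-sharing variable. We credit such a scheme with the rate
$$\tfrac1n\min\{I(V_1,V_2;Y^n),\ I(V_1;Y^n|V_2)+I(V_2;Y^n|V_1)\}.$$
Let $C_G(P)$ be the limit superior, over $n$, of the best such rate at power $P$.

With independent seeds, this is the directed-information sum rate of [1], [4] restricted to Gaussian input laws. It bounds the sum rate of every linear feedback code, since Gaussian message points maximize $\mathsf h(Y^n)$ for a given covariance. Correlated seeds also cover Cover–Leung coding with Gaussian codebooks.

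**Theorem 4** (*Gaussian inputs*). For every $H$ as in Section II,
$$\limsup_{P\to\infty}\sigma\,(C_G(P)-\log\sigma)\le\nu_2-\tfrac12 .$$

*Proof.* We may assume that the left side exceeds $-\infty$. Step 1 of Theorem 2 applies, with the time-sharing variable included in $\overline E$. By (7), it suffices to show that $m\ge1$ and $f_1=0$.

Let $r_{k,t}=\operatorname{Var}(Y_t|V_k,Y^{t-1})\ge1$. Since $Y-2X_k=Z\mp D$, we have $\overline Er_k\le(m+o(1))\sigma$. The definition of the rate gives
$$\overline E\log r_1+\overline E\log r_2\ge2\log\sigma-o(1).$$
By Jensen's inequality, $m\ge1$ and $\overline E\log(r_1/\sigma)\ge-K$. Since $\log^+x\le x$, the average $\overline E\log^+(\sigma/r_1)$ is bounded. It follows that $\overline E(1/r_1)\to0$.

For Gaussian variables, $E[W_t|V_1,Y^t]$ has variance $1/r_{1,t}$. By Cauchy–Schwarz, $\overline EX_{1,t+1}W_t=o(\sigma)$. As $S=2X_1-D$, we get $f_1=0$. ∎

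## VI. Applications

We draw three conclusions:

1. The coefficient is exact when all memory is at multiples of a lag $k\ge2$.
2. It is known to all orders near white noise.
3. For first-order moving-average noise, the remainder is positive and Gaussian inputs are suboptimal at high SNR.

### A. Memory at multiples of a lag

Suppose $H(z)=H_0(z^k)$ with $k\ge2$. Averaging $f\in\mathcal F_1$ over the $k$th roots of unity preserves $\langle H,f\rangle$ and gives an element of $\mathcal F_2$. So Theorem 3 applies. Consider $Z_t=W_t+\alpha W_{t-k}$ or $Z_t=\alpha Z_{t-k}+W_t$, with $|\alpha|<1$. Cauchy's estimate in the first case, and Schwarz's lemma in the second, give $\nu_2=|\alpha|$. Hence
$$C(P)=\frac12\log4P+\frac{2|\alpha|-1}{4\sqrt P}+o(P^{-1/2}).$$

### B. Weakly colored noise

Replacing $H$ by $1+\varepsilon(H-1)$ multiplies $\nu_2$ and $\gamma$ by $\varepsilon$. As $\varepsilon\downarrow0$, both $\underline c$ and $\overline c$ therefore equal $\varepsilon\nu_2-\frac12$, up to an error smaller than every power of $\varepsilon$.

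For $Z_t=\alpha Z_{t-1}+W_t$ with $0<|\alpha|<1$, we have $\langle H,f\rangle=f(\alpha)$. The Schwarz–Pick lemma gives $\nu_1=|\alpha|$, $\nu_2=\alpha^2$ and $\gamma\le|\alpha|$. Thus
$$\alpha^2-\tfrac12\le\underline c\le\overline c\le\alpha^2-\tfrac12+|\alpha|e^{-1/(400\alpha^2)}.$$
For small $\alpha$, the gain from memory is quadratic, although alignment with the latest noise sample would give a linear gain.

### C. First-order moving-average noise

**Theorem 5** (*Moving-average noise*). Let $Z_t=W_t+\alpha W_{t-1}$ with $0<|\alpha|<1$. Then
$$e^{-800/\alpha^2}\le\underline c+\tfrac12\le\overline c+\tfrac12\le e^{-1/(400\alpha^2)}.$$
Consequently, $C(P)>C_G(P)$ for all sufficiently large $P$.

The senders know in advance when their common signal will be unusually large. Just before such a slot they pay a fixed price to learn the noise, and they then choose the sign of the large signal to match it. The gain grows with the size of the signal, while the price does not.

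*Proof.* Here $\nu_2=0$ and $\gamma=|\alpha|$. By Theorems 2 and 4, only the lower bound remains.

*The scheme.* The common seed contains i.i.d. $\mathcal N(0,\frac12)$ variables $\mu_t^\circ$. Put
$$\tau=20/|\alpha|,\qquad q=\Pr(|\mu_t^\circ|>\tau),\qquad m=e^{6q}\le1+12q,$$
and fix an even $n>4/q$. Call an even slot $t$ *marked* if $|\mu^\circ_t|>\tau$, and call the slot before it a *lattice slot*. In unmarked slots put $\mu_t=\mu_t^\circ$.

In slot 1, in lattice slots and in marked slots, make a fresh start:
$$X_{1,t}=\tfrac\sigma2(\bar U_t+\mu_t)+bV_{1,t},\qquad X_{2,t}=\tfrac\sigma2(\bar U_t+\mu_t)-bV_{2,t}.$$
Here $\bar U_t\sim\mathcal N(0,\frac12-m/\sigma)$ is common, and the $V_{k,t}\sim\mathcal N(0,\frac12)$ are private. Set $U_t^\circ=\bar U_t+(b/\sigma)(V_{1,t}-V_{2,t})$.

In a lattice slot, encoder $k$ also adds the number in $[-3,3)$ that makes $(GX_k)_t$ congruent modulo 6 to a dither $\zeta_{k,t}$. These dithers are common, independent and uniform on $[0,6)$. The added numbers are therefore uniform and independent of the other seeds and the noise. From $(GY)_t$, both encoders compute exactly $\hat W_t=W_t\bmod6\in[-3,3)$. In the following marked slot they use
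$$\mu_{t+1}=|\mu^\circ_{t+1}|\operatorname{sgn}(\alpha\hat W_t).$$

In every other slot they send
$$X_{k,t}=\tfrac\sigma2\big(U_t^\circ+\mu_t+\Lambda((Gx_k)_{t-1}+\vartheta_t)\big).$$
Here $U_t^\circ\sim\mathcal N(0,\frac12)$ is common, and $\Lambda,\vartheta_t$ are as in Theorem 1 with $f_2=0$. By (2), the two arguments of $\Lambda$ differ by $2\rho W_{t-1}$. Hence $|D_t|\le b|W_{t-1}|$. Unless a corner separates the arguments, which has probability $O(\rho/\delta)$, we have $D_t=\pm bW_{t-1}$ with a sign that each encoder computes. No flags are needed.

*Conditions (a)–(c) of Lemma 2.* Take $\Theta=(W,\mu^\circ)$ and $\Sigma=\frac12I$. The new signs are independent fair signs, so $\mu\sim\mathcal N(0,\frac12I)$. The remainder $\xi$ consists of $Z/\sigma$, the rounding terms divided by $\sigma$, and the averages of the values of $\Lambda$. Given $\Theta$, it is independent of $U^\circ$, and the dithers give $E[\xi|\Theta]=Z/\sigma$. So (a) and (b) hold with $\mathcal G=\{\max_t|W_t|\le\log\sigma\}$.

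We have $ED_t^2/\sigma\to m$ in every slot. Also,
$$E[W_t\operatorname{sgn}\hat W_t]\ge E|W_t|-2E[|W_t|;|W_t|\ge3]>\tfrac34 .$$
Thus (c) holds with $\kappa\ge\frac38|\alpha|\tau q=\frac{15}2q$.

*Condition (d).* Given $\mu^\circ$, cut the block into lattice slots and runs. Each run consists of a fresh start and the zigzag slots that follow it. Expand $\mathsf h(Y^n|V_2,U)$ over these pieces, and condition each term further on all seeds and noise samples of earlier pieces.

By Lemma 3, a run of length $r$ contributes at least $r\log b-2$ to $I_1$. In a lattice slot, each possible value of $(GX_1)_t$ has probability at most $6/(b\sqrt\pi)$. The output density is then at most $2/b$, so the slot contributes at least $\log b-3$. The same bounds hold for $I_2$.

The expected number of marked slots is $nq/2$, and the number of runs exceeds the number of marked slots by at most one. Therefore
$$I_1+I_2-n\log\sigma\ge n\log m-4-5nq=nq-4>0 .$$

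Lemma 2, with $n\to\infty$, gives $\underline c\ge\frac{15}2q-\frac12-6q\ge q-\frac12$. Finally, a standard normal $N$ has $\Pr(|N|>u)\ge e^{-u^2}$ for $u\ge2$, so $q\ge e^{-800/\alpha^2}$. ∎

## VII. Conclusions and Future Directions

For two users with equal powers, we have bounded the first term of the high-SNR feedback sum capacity that depends on the shape of the noise spectrum. Its coefficient is $\nu_2-\frac12$ when $\nu_1=\nu_2$. In general it differs from this value by at most $\gamma e^{-1/(400\gamma^2)}$. First-order moving-average noise shows that a remainder of this form occurs. It also shows that the directed-information formula cannot in general be evaluated over Gaussian inputs, even at the symmetric sum-rate point.

We have not found the exact coefficient when $\gamma>0$, nor shown that $\underline c=\overline c$ in that case. Our constants are not optimized, so the outer bound is close to the inner bound only for small $\gamma$, and Theorem 5 gives no useful threshold on $P$. It remains open whether the remainder vanishes for first-order autoregressive noise, and how much nonlinear codes can gain at moderate power.

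## References

[1] H. Permuter, T. Weissman and J. Chen, "New bounds for the capacity region of the finite-state multiple access channel," arXiv:0802.1380, 2008. See also arXiv:0708.0271.

[2] T. Cover and C. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[3] L. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[4] G. Kramer, "Capacity results for the discrete memoryless network," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[5] E. Sula, M. Gastpar and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525.

[6] T. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[7] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

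[8] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069.

[9] J. Su, Y. Xu and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977.

[10] J. Thomas, "Feedback can at most double Gaussian multiple access channel capacity," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[11] S. Pombra and T. Cover, "Non white Gaussian multiple access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[12] E. Ordentlich, "On the factor-of-two bound for Gaussian multiple-access channels with feedback," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[13] R. Cheng and S. Verdú, "Gaussian multiaccess channels with ISI: Capacity region and multiuser water-filling," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] A. Hekstra and F. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

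[15] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[16] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[18] H. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[19] M. Heidari, F. Shirani and S. S. Pradhan, "On the necessity of structured codes for communications over MAC with feedback," arXiv:1702.05544.
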